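\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\hth}{\hat\theta}
\newcommand{\hg}{\hat g}
\newcommand{\hJ}{\hat J}
\newcommand{\hM}{\hat M}
\newcommand{\DTV}{\Delta_n^{\mathrm{TV}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf The Three Possible Orders of Accuracy of Random Weighting for Posterior Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}[c]{14cm}
\noindent\textbf{Abstract} A draw from a posterior distribution is often imitated by maximizing a randomly weighted likelihood. For every smooth finite-dimensional model, we find the best order of accuracy of this method over all priors and all data-independent weights and penalties with bounded moments. Only three cases occur. If the densities do not form a linear family, the best error is of order $n^{-1/2}$. If they form a linear family that is not spanned by a Haar system, it is of order $n^{-1}$. In the remaining models the method is exact, apart from an exponentially small boundary effect. In particular, an error of smaller order than $n^{-1}$ is possible only in models where exact sampling is possible. Uniform Dirichlet weights attain the best order in all three cases.\\
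\noindent\textbf{Keywords} posterior distribution; random weighting method; weighted likelihood bootstrap; asymptotic expansion; mixture family; Haar system.\\
\noindent\textbf{Mathematics Subject Classification (2020)} Primary 62E20; Secondary 62F15, 62F40.
\end{minipage}
\end{center}

\section{Introduction}

The random weighting method of Rubin (1981) and Zheng (1987) replaces the equal weights of a sample by random ones. In Bayesian computation it offers independent draws without a Markov chain. Let $X_1,\cdots,X_n$ be an i.i.d. sample from a density $f(x,\theta)$. Newton and Raftery (1994) proposed to treat the maximizer of $\sum_iW_i\log f(X_i,\theta)$, with uniform Dirichlet weights $W_i$, as a draw from the posterior distribution of $\theta$. Later versions add a penalty or pseudo-observations to represent the prior, see Fong et al. (2019), Newton et al. (2021), Pompe (2021), and Rosen and Xu (2026).

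In a regular, correctly specified model these methods are correct to first order. So is the normal approximation, and the real question is whether random weighting does better. Zhou (2012) obtained an error $o(n^{-1/2})$ for a scalar parameter. That construction standardizes a weighted sum of scores and passes it through a cubic polynomial, whose coefficients are computed from the data to match the posterior expansion of Johnson (1970). For the sampling distribution of a mean, a suitable choice of the law of the weights is enough for second-order accuracy (Weng, 1989). This raises the following problem. In which models can a design of the weights, with no correction computed from the data, reproduce a posterior distribution beyond first order, and how far beyond?

In this paper we solve the problem for smooth models of any fixed dimension. The weights may have any joint law with bounded moments, the law may change with $n$, a random penalty may be added, and the prior may be chosen to suit the method. The answer depends only on the model.
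\begin{center}
\begin{tabular}{lll}
\hline
Model & Best error & Examples\\
\hline
not linear & order $n^{-1/2}$ & normal, Poisson, gamma\\
linear, not Haar & order $n^{-1}$ & mixture of two known normal laws, genetic linkage\\
Haar & exact & multinomial, probability trees with some known splits\\
\hline
\end{tabular}
\end{center}
The upper bounds hold in total variation, and the lower bounds hold already for distribution functions.

The closest earlier work is that of Newton (1991) and Newton and Raftery (1994). They proved first-order correctness, noted that the method is exact for the multinomial, and found a higher-order agreement, under special conditions, with the square of the Jeffreys prior; see also Lyddon et al. (2019). The prior in our second and third cases is theirs. Newton et al. (2021) mention the implicit prior of the method as a subject for further research. Pompe (2021) derived a second-order Edgeworth expansion for i.i.d. weights, after standardizing the draw by the empirical sandwich matrix. Proposition 2 of that preprint asserts second-order agreement with the Jeffreys posterior for a scalar parameter. By our results, such an agreement cannot hold for the two distributions themselves in a non-linear model, because their scales differ by a random amount of relative order $n^{-1/2}$. As far as we know, neither lower bounds over all designs of the weights nor the classification of the models has been given before.

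The obstruction at order $n^{-1/2}$ is the information matrix statistic of White (1982), whose limiting variance is a mixture curvature in the sense of Amari (1985). The obstruction at order $n^{-1}$ is a different statistic, and the main step is to find all models in which it degenerates. This is done in Lemma \ref{lem:haar} by convex geometry, with no assumption that the sample space is finite.

Section \ref{sec:2} contains the conditions, the theorems and some examples. Section \ref{sec:3} discusses their scope. All proofs are in the Appendix.

\section{Conditions and the Main Results}\label{sec:2}

Let $\Theta\subset\R^d$ be bounded, open and connected. Let $K$ be its closure and $\Theta'$ an open set containing $K$. The observations have law $P_\theta$, with density $f(x,\theta)$ with respect to a $\sigma$-finite measure $\mu$ on an arbitrary sample space. Write $\ell=\log f$. Derivatives are taken in $\theta$. We assume the following.

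A1. $f(x,\theta)$ is positive, measurable in $x$, and infinitely differentiable in $\theta\in\Theta'$.

A2. Distinct points of $K$ give distinct laws $P_\theta$.

A3. The functions $H_k(x)=\sup_{\theta\in\Theta'}\max_{1\le|\alpha|\le k}|\partial^\alpha\ell(x,\theta)|$ satisfy $\sup_{\theta\in\Theta'}E_\theta H_k^r<\infty$ for all $k,r\geq1$.

A4. The information matrix $I(\theta)=E_\theta\nabla\ell\,\nabla\ell^T$ is positive definite on $K$.

A \emph{prior} is a bounded probability density $\nu$ on $\Theta$ that is positive and infinitely differentiable there.

A \emph{weighting scheme} consists, for each $n$, of real random variables $W_1,\cdots,W_n$ with sum $n$ and a random $C^3$ function $R$ on $\Theta'$, jointly independent of the sample, such that
\begin{equation}\label{eq:mom}
\limsup_{n\to\infty}E\Big\{\frac1n\sum_{i=1}^n|W_i|^r+\|R\|^r\Big\}<\infty\qquad\text{for every }r\ge1 .
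\end{equation}
Here $\|R\|=\sup_{\Theta'}\max_{1\le|\alpha|\le3}|\partial^\alpha R|$. The output of the scheme is any measurable choice of
\begin{equation}\label{eq:draw}
\theta^\star\in\arg\max_{\theta\in K}\Big\{\sum_{i=1}^nW_i\,\ell(X_i,\theta)+R(\theta)\Big\}.
\end{equation}
The scheme is \emph{exchangeable} if permuting the $W_i$ does not change the law of $(W_1,\cdots,W_n,R)$. The definition covers $n$ times a Dirichlet $D(a,\cdots,a)$ vector, multinomial resampling, half-sampling, a smooth log prior with a fixed or exponential weight, and a fixed number of pseudo-observations from the prior predictive law. The \emph{uniform Dirichlet scheme} has $W/n\sim D(1,\cdots,1)$ and $R=0$.

Let $\hth$ be the maximum likelihood estimator over $K$, and let $P^\star$ and $E^\star$ refer to the scheme given the sample $X$. With inequalities read coordinatewise, put
\[
F_n(y)=P\{\sqrt n(\theta-\hth)\le y\mid X\},\qquad F_n^\star(y)=P^\star\{\sqrt n(\theta^\star-\hth)\le y\},
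\]
\begin{equation}
\Delta_n=\sup_{y\in\R^d}|F_n(y)-F_n^\star(y)|,
\end{equation}
where $F_n$ is computed from the posterior. Let $\DTV\ge\Delta_n$ be the total variation distance between the same two laws.

Two classes of models will appear. The model is \emph{linear} if the densities $f(\cdot,\theta)$, $\theta\in\Theta$, span a subspace of $L^1(\mu)$ of the least possible dimension, $d+1$. For any $\theta_0\in\Theta$ we can then write
\begin{equation}\label{eq:lin}
f(x,\theta)=f(x,\theta_0)\{1+\eta(\theta)\cdot g(x)\},\qquad g(x)=\nabla\ell(x,\theta_0),
\end{equation}
where $\eta$ is a smooth change of parameter. Let $\nu_0$ be the prior
\begin{equation}\label{eq:nu0}
\nu_0(\theta)\,d\theta\ \propto\ \det I(\eta)\,d\eta ,
\end{equation}
where $I(\eta)$ is the information matrix for $\eta$. Different choices of $\theta_0$ give affinely related parameters $\eta$, and hence the same $\nu_0$.

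Next, let $P$ be a finite measure. For $j=1,\cdots,d$, let $A_j$ and $B_j$ be disjoint sets of positive measure, with union $C_j$. Suppose that whenever $j<k$, the set $C_k$ is contained in $A_j$, or contained in $B_j$, or disjoint from $C_j$. The functions
\begin{equation}
h_j=\frac{1_{A_j}}{P(A_j)}-\frac{1_{B_j}}{P(B_j)},\qquad j=1,\cdots,d,
\end{equation}
then form a \emph{Haar system}; compare Girardi and Sweldens (1997). The model is a \emph{Haar model} if, for some $P=P_{\theta_0}$ and some Haar system, every $dP_\theta/dP$ lies in the span of $1,h_1,\cdots,h_d$. A Haar model is linear. The positive probability densities in this span are exactly
\begin{equation}\label{eq:prod}
\prod_{j=1}^d\Big(\frac{t_j}{P(A_j|C_j)}\Big)^{1_{A_j}}\Big(\frac{1-t_j}{P(B_j|C_j)}\Big)^{1_{B_j}},\qquad t\in(0,1)^d .
\end{equation}
Thus the unknowns are the probabilities $t_j=P_\theta(A_j|C_j)$ of $d$ nested binary splits, and everything else about the law is known.

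The first theorem describes what the simplest weights achieve.

\begin{theorem}\label{thm:upper}
Assume A1 to A4, use the uniform Dirichlet scheme, and let $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] For every prior, $E_\theta\DTV=O(n^{-1/2})$.
\item[(b)] If the model is linear and the prior is $\nu_0$, then $E_\theta\DTV=O(n^{-1})$.
\item[(c)] If the model is a Haar model and the prior is proportional to $\prod_j\{t_j(1-t_j)\}^{-1}dt_j$, then $E_\theta\DTV=O(e^{-cn})$ for some $c>0$. If this prior and the maximization in (\ref{eq:draw}) are extended to all $t\in(0,1)^d$, then $\DTV=0$ for every sample whose posterior is proper.
\end{enumerate}
\end{theorem}

The second theorem shows that no other design improves these orders.

\begin{theorem}\label{thm:lower}
Assume A1 to A4, and suppose that the model is not a Haar model. Put $a_n=\sqrt n$ if it is not linear, and $a_n=n$ if it is linear. There is a non-empty open set $U\subset\Theta$, and for each $\theta\in U$ a constant $C(\theta)$ determined by the model, such that for every exchangeable scheme, every prior and every $\varepsilon>0$,
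\begin{equation}\label{eq:low1}
\limsup_{n\to\infty}P_\theta\{a_n\Delta_n\le\varepsilon\}\le C(\theta)\,\varepsilon .
\end{equation}
For every scheme, exchangeable or not, and every prior,
\begin{equation}\label{eq:low2}
\liminf_{n\to\infty}a_nE_\theta\Delta_n\ge\frac1{4C(\theta)} .
\end{equation}
In the non-linear case, $U$ may be taken to be the set of $\theta$ at which some second derivative of $f(\cdot,\theta)$ is not in the span of the first derivatives. In the linear case, $U$ may be taken to have full Lebesgue measure in $\Theta$.
\end{theorem}

Together the two theorems give the classification.

\begin{theorem}\label{thm:class}
Assume A1 to A4.
\begin{enumerate}
\item[(a)] A scheme and a prior with $E_\theta\Delta_n=o(n^{-1/2})$ for all $\theta\in\Theta$ exist if and only if the model is linear. If such a scheme has $R=0$, the prior must be $\nu_0$.
\item[(b)] A scheme and a prior with $E_\theta\Delta_n=o(n^{-1})$ for all $\theta\in\Theta$ exist if and only if the model is a Haar model.
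\end{enumerate}
\end{theorem}

As a first example, take a minimal exponential family with $d$-dimensional natural parameter $\theta$ and sufficient statistic $T$. Here $\nabla^2f/f=(T-E_\theta T)(T-E_\theta T)^T-I(\theta)$. Hence $U=\Theta$ and $a_n=\sqrt n$, unless the span of $1,T_1,\cdots,T_d$ is closed under multiplication. That happens only when $T$ takes just $d+1$ values, which is the multinomial case. So no weighting scheme is second-order accurate for the normal, Poisson or gamma family, or for independence in a $2\times2$ table.

A linear model with $d=1$ is a Haar model exactly when its score takes just two non-zero values. The best error is therefore of order $n^{-1}$ for the mixing proportion of two known normal laws. The same is true of the genetic linkage model with cell probabilities $(2+\theta,1-\theta,1-\theta,\theta)/4$. The model with cell probabilities $(\theta,1-\theta,1)/2$ is a Haar model, although it is not a one-parameter exponential family.

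\section{Concluding remarks}\label{sec:3}

By (\ref{eq:low1}), the almost sure rate $o(n^{-1/2})$ of Zhou (2012) is out of reach of every exchangeable scheme in every non-linear model. A correction computed from the data, such as the one used there, cannot be replaced by a better choice of weights or penalty. In a linear model no such correction is needed. The restriction to $\nu_0$ is also harmless there. For any prior $\nu$, accepting a draw with probability proportional to $\nu/\nu_0$ keeps the error $O(n^{-1})$, since the acceptance probability is bounded below near the true parameter.

The results concern a fixed dimension, a correctly specified model, and weights that are independent of the sample and satisfy (\ref{eq:mom}). They determine the best order of the error, but not the best constant. They apply to the joint posterior, and a particular marginal may be approximated more closely.

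\newpage
\setcounter{section}{1}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\noindent{\bf\large Appendix: Proofs of Theorems}

\medskip
We begin with some standard estimates and the proof of Theorem \ref{thm:upper}. Three lemmas then lead to Theorems \ref{thm:lower} and \ref{thm:class}.

Fix the true value $\theta_0\in\Theta$. Write $g=\nabla\ell(\cdot,\theta_0)$ and $I=I(\theta_0)$, and let $Z\sim N(0,I_d)$, where $I_d$ is the identity matrix. An event is \emph{negligible} if its probability, under the joint law of the sample and the scheme, is $O(n^{-k})$ for every $k$. We write $\xi_n=O_*(c_n)$ if, outside a negligible event, $|\xi_n|/c_n$ is bounded by a random variable all of whose moments stay bounded as $n\to\infty$. In that case $\{|\xi_n|>n^\varepsilon c_n\}$ is negligible for every $\varepsilon>0$. By (\ref{eq:mom}) and A3, $\max_i|W_i|$ and $\max_iH_k(X_i)$ are $O_*(n^\varepsilon)$ for every $\varepsilon>0$.

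Call $G(x,\theta)$ a \emph{score polynomial} if it is a polynomial in the derivatives $\partial^\alpha\ell$, $|\alpha|\ge1$. By A3, $\gamma_G(\theta)=E_\theta G(X,\theta)$ is smooth and can be differentiated under the integral sign. If $G$ is a score polynomial or $G=\ell(x,\theta)-\ell(x,\theta_0)$, then
\begin{equation}\label{eq:ulln}
\sqrt n\,\sup_{\theta\in K}\Big|\frac1n\sum_iW_iG(X_i,\theta)-E_{\theta_0}G(X,\theta)\Big|\quad\text{has bounded moments of all orders.}
\end{equation}
For a fixed $\theta$ this is the Marcinkiewicz--Zygmund inequality, applied given the weights. The same bound holds for $\nabla G$, and Sobolev's inequality on finitely many balls covering $K$ gives the supremum.

By A2 and A4, $E_{\theta_0}\{\ell(X,\theta)-\ell(X,\theta_0)\}\le-c|\theta-\theta_0|^2$ on $K$, and its Hessian at $\theta_0$ is $-I$. Apply (\ref{eq:ulln}) to the log likelihood ratio and its first two derivatives, with weights $W_i$ and with unit weights. This gives
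\begin{equation}\label{eq:loc}
\hth-\theta_0=O_*(n^{-1/2}),\qquad\theta^\star-\theta_0=O_*(n^{-1/2}),\qquad
\sum_i\{\ell(X_i,\theta)-\ell(X_i,\hth)\}\le-cn|\theta-\hth|^2 ,
\end{equation}
the last for all $\theta\in K$ outside a negligible event.

For a score polynomial put $\hat G=n^{-1}\sum_iG(X_i,\hth)$. Let $G^\perp$ be the residual of $G(\cdot,\theta_0)$ after projection on $1,g_1,\cdots,g_d$ in $L^2(P_{\theta_0})$. Since $\nabla\gamma_G=E_\theta\nabla G+E_\theta G\nabla\ell$, Taylor's formula gives
\begin{equation}\label{eq:al}
\hth-\theta_0=\frac1n\sum_iI^{-1}g(X_i)+o_P(n^{-1/2}),\qquad
\hat G-\gamma_G(\hth)=\frac1n\sum_iG^\perp(X_i)+o_P(n^{-1/2}).
\end{equation}
The two leading terms are uncorrelated.

Put $\hg_i=\nabla\ell(X_i,\hth)$ and
\[
\hat C=\frac1n\sum_i\hg_i\hg_i^T,\qquad \hJ=-\frac1n\sum_i\nabla^2\ell(X_i,\hth),\qquad \hat L_k=\frac1n\sum_i\nabla^k\ell(X_i,\hth).
\]
Both $\hat C$ and $\hJ$ equal $I+O_*(n^{-1/2})$. We discard the negligible set of samples for which $\hth$, $\hat C$, $\hJ$ and the finitely many other sample averages used below are not close to their limits. In particular $\sum_i\hg_i=0$.

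Let $z=\sqrt n\,\hJ^{1/2}(\theta-\hth)$. By (\ref{eq:loc}), the posterior probability of $|z|>\log n$ is $O(n^{-k})$ for every $k$, and the posterior mean of $|z|^2$ is bounded. On $|z|\le\log n$, Taylor's formula shows, as in Johnson (1970), that the posterior density of $z$ is proportional to
\begin{equation}\label{eq:lap}
e^{-|z|^2/2}\big\{1+n^{-1/2}p_1(z)+n^{-1}p_2(z)+O(n^{-3/2}\log^9n)\big\}.
\end{equation}
Here $p_1(z)=\nabla\log\nu(\hth)\cdot y+\frac16\hat L_3[y,y,y]$ with $y=\hJ^{-1/2}z$, and $p_2$ is a polynomial whose coefficients are smooth functions of $(\hth,\hJ,\hat L_3,\hat L_4)$. It follows that the expected total variation distance between the posterior and $N(\hth,I^{-1}/n)$ is $O(n^{-1/2})$.

We also justify (\ref{eq:lin}) and (\ref{eq:prod}). If the span of the densities has finite dimension, it contains $f(\cdot,\theta_0)$ and its $d$ first derivatives, which are linearly independent by A4. In a linear model they form a basis, and integration shows that the coefficient of $f(\cdot,\theta_0)$ is one. So (\ref{eq:lin}) holds on a countable dense set of $\theta$, outside one null set of $x$. Solving it at $d$ points $x$ with independent $g(x)$ shows that $\eta$ is smooth and extends the identity to $K$. By A2 and A4, $\eta$ is one-to-one on $K$ with non-singular derivative, so $\nu_0$ is a prior in our sense. As $\eta(\Theta)$ is a neighborhood of $0$ and $f>0$, the function $g$ is bounded.

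For (\ref{eq:prod}), write a positive probability density in the span as $f'+ch_d$, with $f'$ in the span of $1,h_1,\cdots,h_{d-1}$. Then $f'$ is constant on $C_d$ and is itself a positive probability density. Hence $f'+ch_d=f'(1+c'h_d)$, and $1+c'h_d$ is the last factor of (\ref{eq:prod}). Induction on $d$ gives the product. The steps can be reversed.

\head{Proof of Theorem \ref{thm:upper}.}
We may replace the weights by i.i.d. standard exponential variables $\omega_i$, since a common factor does not change $\theta^\star$. For (a) and (b) we use a change of variables of the kind that underlies exact formulas for the density of an estimator (Skovgaard, 1990; Hillier and Armstrong, 1999).

The $\hg_i$ span $\R^d$ and sum to zero, so $\mathcal P=\{\delta:1+\delta\cdot\hg_i>0\text{ for all }i\}$ is bounded. Let $\delta^\star$ be the unique maximizer of $\sum_i\omega_i\log(1+\delta\cdot\hg_i)$ on $\mathcal P$, and put $u_i=\omega_i/(1+\delta^\star\cdot\hg_i)$. By strict concavity, the formula
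\[
\omega_i=u_i(1+\delta\cdot\hg_i)
\]
defines a bijection from $\mathcal P\times\{u\in(0,\infty)^n:\sum_iu_i\hg_i=0\}$ onto $(0,\infty)^n$, with inverse $\omega\mapsto(\delta^\star,u)$. Moreover $\sum_i\omega_i=\sum_iu_i$.

Divide the $i$th row of the differential of this bijection by $1+\delta\cdot\hg_i$. The result is the identity in $u$. Modulo the subspace $\{\sum_iu_i\hg_i=0\}$, it acts on $\delta$ by the matrix $nA_u(\delta)$, where
\[
A_u(\delta)=\frac1n\sum_i\frac{u_i\,\hg_i\hg_i^T}{1+\delta\cdot\hg_i}.
\]
Therefore, given the sample and $u$, the density of $\delta^\star$ is proportional to
\begin{equation}\label{eq:exact}
\det A_u(\delta)\prod_{i=1}^n(1+\delta\cdot\hg_i).
\end{equation}

Let $\mathcal B=\{|\delta|\le n^{-2/5}\}$. Outside a negligible event, $\max_i|\delta\cdot\hg_i|\le1/2$ on $\mathcal B$. The concave function $n^{-1}\sum_i\omega_i\log(1+\delta\cdot\hg_i)$ has gradient $O_*(n^{-1/2})$ at $0$ and Hessian $-I+O_*(n^{-2/5})$ on $\mathcal B$. Hence $\delta^\star=O_*(n^{-1/2})$, and $|u_i-\omega_i|\le2\omega_i|\delta^\star\cdot\hg_i|$ outside a negligible event. With (\ref{eq:ulln}) this gives
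\begin{equation}\label{eq:uavg}
\frac1n\sum_iu_iG(X_i,\hth)=\gamma_G(\theta_0)+O_*(n^{-1/2})
\end{equation}
for each score polynomial. Also, each average $n^{-1}\sum_iu_iH_k(X_i)^r$ is bounded by a constant outside a negligible event.

Below, $\zeta$ denotes a function of the sample and $u$ that is $O_*(n^{-1/2})$, and we may suppose that $\zeta\le n^{-2/5}$. With $\tau=E_{\theta_0}(g^TI^{-1}g)g$, we obtain from (\ref{eq:uavg}) that
\begin{equation}\label{eq:det}
\log\det A_u(\delta)-\log\det A_u(0)=-\tau\cdot\delta+O(\zeta|\delta|+|\delta|^2),\qquad\delta\in\mathcal B .
\end{equation}
By convexity of total variation, it is enough to bound the expected distance between the posterior and the law of $\theta^\star$ given the sample and $u$. Conditioning further on $\delta^\star\in\mathcal B$ changes this by $O(n^{-k})$ for every $k$. We shall use the following elementary fact. If the log ratio of two probability densities is a constant plus a bounded function $\epsilon$, then their distance is at most a multiple of the mean of $|\epsilon|$ under either of them.

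(b) Use the parameter $\eta$. Then $1+\delta\cdot\hg_i$ is the likelihood ratio of $X_i$ at $\hat\eta+\delta$ against $\hat\eta$. Hence $\eta(\theta^\star)=\hat\eta+\delta^\star$ when $\delta^\star\in\mathcal B$, and the product in (\ref{eq:exact}) is proportional to the likelihood. From $I(\eta)=E_{\theta_0}\{gg^T/(1+\eta\cdot g)\}$ we get
\[
\log\det I(\hat\eta+\delta)-\log\det I(\hat\eta)=-\tau\cdot\delta+O(|\hat\eta||\delta|+|\delta|^2).
\]
By (\ref{eq:det}), the log ratio of (\ref{eq:exact}) to the posterior density is a constant plus $O(\zeta|\delta|+|\delta|^2)$ on $\mathcal B$. The posterior mean of $|\delta|^2$ is $O(n^{-1})$. The distance is therefore $O(\zeta n^{-1/2}+n^{-1})$, which proves (b).

(a) By (\ref{eq:exact}) and (\ref{eq:det}), the density of $\delta^\star$ on $\mathcal B$ is proportional to
\begin{equation}\label{eq:gauss}
\exp\big\{-\tfrac n2\,\delta^TI\delta+O(\zeta+|\delta|+n\zeta|\delta|^2+n|\delta|^3)\big\}.
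\end{equation}
Outside a negligible event, the equation $\sum_iu_i(1+\delta^\star\cdot\hg_i)\nabla\ell(X_i,\theta^\star)=0$ holds and can be written as $\delta^\star=\Psi(\theta^\star-\hth)$, where
\[
\Psi(v)=-\Big\{\sum_iu_i\nabla\ell(X_i,\hth+v)\,\hg_i^T\Big\}^{-1}\sum_iu_i\nabla\ell(X_i,\hth+v).
\]
This map depends only on the sample and $u$. It has $\Psi(0)=0$, $\Psi'(0)=I_d+O(\zeta)$, and bounded second derivatives on a fixed ball around $0$. So it is a diffeomorphism of a fixed smaller ball onto a set containing $\mathcal B$, and $\theta^\star-\hth=\Psi^{-1}(\delta^\star)$ outside a negligible event.

The substitution $\delta=\Psi(v)=v+O(\zeta|v|+|v|^2)$ has Jacobian $1+O(\zeta+|v|)$, so it preserves the form (\ref{eq:gauss}). The error term there is uniformly $o(1)$, and its mean under $N(0,I^{-1}/n)$ is $O(\zeta+n^{-1/2})$. The law of $\theta^\star$ is thus within expected distance $O(n^{-1/2})$ of $N(\hth,I^{-1}/n)$. So is the posterior, and (a) follows.

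(c) First let $t$ range over $(0,1)^d$. Write $N(A)$ for the number of observations in $A$, and $\omega(A)$ for their total weight. By (\ref{eq:prod}), the posterior is proper exactly when all $N(A_j)$ and $N(B_j)$ are positive. It is then the product of the laws $\mathrm{Beta}(N(A_j),N(B_j))$.

The weighted maximizer is $t_j^\star=\omega(A_j)/\omega(C_j)$, and it has these marginal laws. By the independence of beta and gamma variables, $t_k^\star$ is independent of $\omega(C_k)$ and the weights outside $C_k$, taken together. By the nesting condition, these determine $t_1^\star,\cdots,t_{k-1}^\star$. So the $t_j^\star$ are independent and $\DTV=0$.

Restriction to $K$ changes each of the two laws by at most the mass of the product of beta laws outside the open set $t(\Theta)$. Chernoff bounds for the counts and for gamma variables show that the expectation of this mass is $O(e^{-cn})$. The probability that some count is zero is of the same order.\qed

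The next lemma identifies the Haar models. Let $P$ be a finite non-zero measure, and let $V\subset L^\infty(P)$ be a space of dimension $d+1$ that contains the constants. Put $V_+=\{f\in V:\operatorname{ess\,inf}f>0\}$. For $f\in V_+$, choose a basis $k_0,\cdots,k_d$ of $V$ that is orthonormal for $\langle h,k\rangle_f=\int hk/f\,dP$, and set
\begin{equation}\label{eq:Lambda}
\Lambda_f=\frac1f\sum_{j=0}^dk_j^2 .
\end{equation}
This function does not depend on the basis, and $\int\Lambda_f\,dP=d+1$. Let $\mathcal D(V)$ be the span of the differences $\Lambda_f-\Lambda_{f'}$, $f,f'\in V_+$. We call $V$ \emph{balanced} if $\mathcal D(V)\subset V$.

\begin{lemma}\label{lem:haar}
A balanced space is spanned by $1$ and a Haar system.
\end{lemma}

\noindent\textbf{Proof.} Map the sample space into $\R^d$ by $d$ functions that form a basis of $V$ together with $1$. We may then assume that $P$ is a measure on $\R^d$, that its support $S$ is compact and lies in no hyperplane, and that $V$ consists of the affine functions. For an atom $a$ write $e_a=1_{\{a\}}/P\{a\}$. A \emph{dipole} is a function $e_a-e_b$, where $a$ and $b$ are distinct atoms.

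The map $f\mapsto\Lambda_f$ is real analytic on the convex set $V_+$. Hence, if the differences $\Lambda_f-\Lambda_{f'}$ lie in a given finite-dimensional space for all $f,f'$ in a non-empty open subset of $V_+$, they do so for all $f,f'\in V_+$.

\emph{Step 1. The convex hull of $S$ is a polytope whose vertices are atoms.} The functions $\Lambda_f-\Lambda_1$ lie in $V$ and are bounded in $L^1(P)$. All norms on $V$ are equivalent and $\Lambda_f$ is continuous on $S$, so $\Lambda_f\le C$ on $S$ with $C$ independent of $f$. Expanding $1$ in the orthonormal basis and using the Cauchy--Schwarz inequality, we get
\[
1\le Cf(x)\int\frac{dP}{f},\qquad x\in S .
\]
Let $a$ be an exposed point of the convex hull. Then $a\in S$, and some affine $v$ is non-negative on the hull and vanishes there only at $a$. Take $f=v+\varepsilon$ and $x=a$, and let $\varepsilon\downarrow0$. This gives $P\{a\}\ge1/C$, so there are finitely many exposed points. By Straszewicz's theorem (Rockafellar, 1970, Theorem 18.6), the exposed points of a compact convex set are dense among its extreme points. Step 1 follows.

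\emph{Step 2. Passage to a face.} Let $F$ be a non-empty proper face of the polytope, and let $v$ be an affine function that is non-negative on the polytope and vanishes there exactly on $F$. Let $V_F$ be the space of restrictions to $F$. Let $\Lambda^F_f$ be the function (\ref{eq:Lambda}) for $V_F$ and the measure $P|_F$.

Choose a basis $(h,k)$ of $V$ in which the vector $h$ restricts to a basis of $V_F$ and the vector $k$ vanishes on $F$. Then $|k|\le Cv$ on the polytope, because this holds at the vertices. Fix $f\in V_+$. By dominated convergence, the Gram matrix of $(\sqrt\varepsilon\,h,k)$ for $\langle\cdot,\cdot\rangle_{v+\varepsilon f}$ tends, as $\varepsilon\downarrow0$, to the block diagonal matrix with blocks
\[
\int_F\frac{hh^T}f\,dP\qquad\text{and}\qquad\Gamma_v=\int_{F^c}\frac{kk^T}v\,dP .
\]
The off-diagonal block is $O(\sqrt\varepsilon)$. Both limiting blocks are positive definite, since the vertices are atoms. Consequently, pointwise on $S$,
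\begin{equation}\label{eq:face}
\Lambda_{v+\varepsilon f}\ \longrightarrow\ \Lambda_f^F\,1_F+\frac{k^T\Gamma_v^{-1}k}{v}\,1_{F^c}.
\end{equation}
The second term does not depend on $f$, and $\mathcal D(V)$ is closed because it has finite dimension. So $(\Lambda^F_f-\Lambda^F_{f'})1_F\in\mathcal D(V)$ for $f,f'\in V_+$. The restrictions of such $f$ form an open subset of $V_F$. We conclude that $V_F$ is balanced, and that every element of $\mathcal D(V_F)$, extended by zero, belongs to $\mathcal D(V)$.

\emph{Step 3. If $V$ is balanced and $V\ne L^2(P)$, then $\mathcal D(V)$ contains a dipole.} We use induction on $d$. For $d=0$ we have $V=L^2(P)$, and there is nothing to prove. Let $d\geq1$. If $V_F\neq L^2(P|_F)$ for some proper face $F$, the claim follows from Step 2 and the induction hypothesis.

Otherwise, for each facet $F$, the space $L^2(P|_F)$ has dimension $d$. So $F$ is a simplex, and its $d$ vertices carry all of $P|_F$. Normalize the function $v=v_F$ by $\int v_F\,dP=1$. We may take $k=v_F$ in (\ref{eq:face}), and the limit there is almost everywhere equal to
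\[
\sum_{a\text{ vertex of }F}e_a+v_F .
\]
Let $F$ and $F'$ be adjacent facets. They share $d-1$ vertices. Let $a$ be the remaining vertex of $F$, and $b$ that of $F'$. Subtracting the two limits gives
\begin{equation}\label{eq:adj}
e_a-e_b+v_F-v_{F'}\in\mathcal D(V).
\end{equation}
In particular $e_a-e_b\in V$. The elements of $V$ that vanish at the shared vertices and have integral zero form a line, which contains both $e_a-e_b$ and $v_{F'}-v_F$. Hence $v_{F'}-v_F=c(e_a-e_b)$, and evaluation at $a$ gives $c=v_{F'}(a)P\{a\}$.

If $c\ne1$ for some adjacent pair, (\ref{eq:adj}) provides the dipole. If $c=1$, then $v_{F'}=e_a$ almost everywhere, because $v_{F'}$ is non-negative with integral one. Suppose that this happens for all pairs. The facet functions of a polytope span the affine functions, so $V$ is spanned by indicators of atoms. Since $1\in V$, it follows that $V=L^2(P)$, contrary to assumption.

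\emph{Step 4. Removal of a dipole.} We now prove the lemma by induction on $d$, the case $d=0$ being trivial. For $d\ge1$, the space $V$ contains a dipole $h_d=e_a-e_b$, either by Step 3 or because $V=L^2(P)$. Let $V'=\{k\in V:k(a)=k(b)\}$, so that $V=V'\oplus\R h_d$. For $f\in V'_+$ and $k\in V'$,
\[
\langle h_d,k\rangle_f=\frac{k(a)}{f(a)}-\frac{k(b)}{f(b)}=0 .
\]
If $\Lambda'_f$ denotes the function (\ref{eq:Lambda}) for $V'$, it follows that
\[
\Lambda_f=\Lambda'_f+h_d^2\Big/\!\int h_d^2\,dP,\qquad f\in V'_+ .
\]
The differences $\Lambda'_f-\Lambda'_{f'}$ therefore lie in $V$. They take equal values at $a$ and $b$, so they lie in $V'$. Thus $V'$ is balanced, and by induction it is spanned by $1$ and a Haar system $h_1,\cdots,h_{d-1}$. Each of these takes the same value at $a$ and $b$. Hence $\{a,b\}$ is contained in $A_j$, or contained in $B_j$, or disjoint from both, and $h_1,\cdots,h_d$ is a Haar system.\qed

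For the lower bounds we need an expansion that holds for all exchangeable weights, including lattice ones. We obtain it for smooth test functions by the exchangeable pair method of Stein (1986). Related expansions are due to Barbour (1986) for independent sums and Schneller (1989) for rank statistics.

Let $w_1,\cdots,w_n\in\R$ and $b_1,\cdots,b_n\in\R^p$ have norms at most $B$, where $B\ge1$. The \emph{moments} are the averages $\overline{w^k}$ and $\overline{b^\alpha}$ over $i$, and var and cov refer to these averages. For a uniform random permutation $\sigma$, put
\[
Y_{k,\alpha}=\sqrt n\Big(\frac1n\sum_iw_{\sigma(i)}^kb_i^\alpha-\overline{w^k}\;\overline{b^\alpha}\Big).
\]
Let $Y\in\R^p$ be the vector of the $Y_{1,\alpha}$ with $|\alpha|=1$, and let $\Gamma=\mathrm{var}(w)\,\mathrm{cov}(b)$.

\begin{lemma}\label{lem:perm}
For every polynomial $Q$ in finitely many $Y_{k,\alpha}$, every integer $r\ge0$ and all $u\in\R^p$,
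\begin{equation}\label{eq:perm}
E\,Qe^{\mathrm iu\cdot Y}=e^{-u^T\Gamma u/2}\sum_{0\le j<r}n^{-j/2}q_j(u)+O\big(\{B(1+|u|)\}^Cn^{-r/2}\big).
\end{equation}
The $q_j$ are polynomials in $u$ and the moments. These polynomials and the constants depend only on $p$, $Q$ and $r$. The term $j=0$ is the value obtained when the $Y_{k,\alpha}$ are replaced by centered Gaussian variables with covariances $\mathrm{cov}(w^k,w^l)\,\mathrm{cov}(b^\alpha,b^\beta)$. If $Q=1$ and $j\ge1$, then $q_j$ has no terms of degree less than two in $u$.
\end{lemma}

\noindent\textbf{Proof.} Let $D_{ij}$ denote the change caused by exchanging $\sigma(i)$ and $\sigma(j)$. For $\xi=Y_{k,\alpha}$,
\[
D_{ij}\xi=-n^{-1/2}(w_{\sigma(i)}^k-w_{\sigma(j)}^k)(b_i^\alpha-b_j^\alpha),\qquad\sum_{i,j}D_{ij}\xi=-2n\xi .
\]
Since $E\xi=0$, Azuma's inequality for the martingale that reveals $\sigma(1),\sigma(2),\cdots$ bounds each moment of $\xi$ by $CB^C$. This is the case $r=0$.

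Let $r\ge1$, and assume the result for all smaller orders and all $Q$. A transposition preserves the law of $\sigma$, so $E(D_{ij}\xi\,D_{ij}G)=-2E(G\,D_{ij}\xi)$ for every function $G$ of $\sigma$. Hence
\[
E\,\xi G=\frac1{4n}\sum_{i,j}E(D_{ij}\xi\,D_{ij}G).
\]
Take $G=Q'e^{\mathrm iu\cdot Y}$, with $Q'$ a polynomial, and expand $D_{ij}G$ to order $r$ in the increments of the variables $Y_{l,\beta}$. By the case $r=0$, the Taylor remainder contributes an error of the size shown in (\ref{eq:perm}).

A term of order $m$ in this expansion is $n^{(1-m)/2}$ times an $m$th derivative of $G$ times an average over $(i,j)$ of a polynomial in $w_{\sigma(i)},b_i,w_{\sigma(j)},b_j$. That average is a polynomial in the moments and the variables $n^{-1/2}Y_{l,\beta}$. The only part that carries no negative power of $n$ is $\sum_{\xi'}\gamma(\xi,\xi')\,\partial G/\partial\xi'$, where $\xi'$ runs over the $Y_{l,\beta}$ and $\gamma$ is the covariance in the statement. The induction hypothesis applies to all the other parts. Thus, with an error of the same size,
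\begin{equation}\label{eq:stein}
E\,\xi G=\sum_{\xi'}\gamma(\xi,\xi')\,E\frac{\partial G}{\partial\xi'}+e^{-u^T\Gamma u/2}\sum_{1\le j<r}n^{-j/2}\tilde q_j(u)+\text{error},
\end{equation}
where the $\tilde q_j$ are polynomials in $u$ and the moments.

If $Q'=1$, every derivative of $G$ has a coordinate of $u$ as a factor, so $\tilde q_j(0)=0$. Apply (\ref{eq:stein}) to the coordinates of $Y$, with $tu$ in place of $u$. For $\chi(t)=Ee^{\mathrm itu\cdot Y}$, $0\le t\le1$, this gives
\[
\chi'(t)=-t\,u^T\Gamma u\,\chi(t)+e^{-t^2u^T\Gamma u/2}\sum_{1\le j<r}n^{-j/2}\,\mathrm iu\cdot\tilde q_j(tu)+\text{error},
\]
with vector-valued $\tilde q_j$. In solving this equation, the error is multiplied by $e^{-(1-t^2)u^T\Gamma u/2}\le1$. We obtain the lemma for $Q=1$, with $q_0=1$ and $q_j(u)=\int_0^1\mathrm iu\cdot\tilde q_j(tu)\,dt$.

For a monomial $Q=\xi Q'$, the result follows from (\ref{eq:stein}) by induction on the degree. At leading order (\ref{eq:stein}) is Gaussian integration by parts, which identifies the term $j=0$.\qed

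Now consider an exchangeable scheme. Let $b_i$ be the vector of all derivatives of $\ell(X_i,\cdot)$ at $\hth$ of orders one to four. Let $Y=n^{-1/2}\sum_i(W_i-1)b_i$, with blocks $Y^{(1)},\cdots,Y^{(4)}$ according to the order. Put
\[
s^2=\frac1n\sum_i(W_i-1)^2,\qquad\hat\Sigma=\hJ^{-1/2}\hat C\hJ^{-1/2},\qquad\rho=\nabla R(\theta_0)+\nabla^2R(\theta_0)(\hth-\theta_0),
\]
\begin{equation}\label{eq:Q1}
Q_1(Y)=\hJ^{-1/2}\big\{Y^{(2)}y_0+\tfrac12\hat L_3[y_0,y_0]+\rho\big\},\qquad y_0=\hJ^{-1}Y^{(1)} .
\end{equation}
Let $\mathbf m$ consist of $\nabla R(\theta_0)$, $\nabla^2R(\theta_0)$ and the empirical moments of the $W_i$ up to a large fixed order. Let $\hM$ consist of $\hth$ and the empirical moments of the $b_i$ up to that order. Then $\mathbf m$ has bounded moments and is independent of the sample. By (\ref{eq:al}), $\hM=M_0+O_P(n^{-1/2})$ for a constant vector $M_0$. Write $z^\star=\sqrt n\,\hJ^{1/2}(\theta^\star-\hth)$.

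\begin{lemma}\label{lem:exp}
There are an integer $N\ge3$, depending only on $d$, and functions $c_{j\alpha}(\mathbf m,M)$, polynomial in $\mathbf m$ and smooth in $M$ near $M_0$, such that for every $\varphi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:exp}
E^\star\varphi(z^\star)=E^\star\varphi(s\hat\Sigma^{1/2}Z)+\sum_{j=1}^2n^{-j/2}\sum_{|\alpha|\le N}E^\star\big\{c_{j\alpha}(\mathbf m,\hM)\,(\partial^\alpha\varphi)(s\hat\Sigma^{1/2}Z)\big\}+o_P(n^{-1}).
\end{equation}
Here $Z$ is independent of everything else, and the $c_{j\alpha}$ do not depend on $n$ or $\varphi$. Moreover $c_{10}=0$, and the vector $(c_{1\alpha})_{|\alpha|=1}$ is the mean of $Q_1(Y)$ when $Y$ is given the law $N(0,s^2\mathrm{cov}(b))$.
\end{lemma}

\noindent\textbf{Proof.} By (\ref{eq:ulln}) and (\ref{eq:loc}), $Y$ has bounded moments and $y=\sqrt n(\theta^\star-\hth)$ is $O_*(1)$. Taylor expansion of the estimating equation for $\theta^\star$ gives
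\[
\hJ y=Y^{(1)}+\frac{Y^{(2)}y+\frac12\hat L_3[y,y]+\rho}{\sqrt n}
+\frac{\frac12Y^{(3)}[y,y]+\frac16\hat L_4[y,y,y]+\nabla^2R(\theta_0)y}{n}+O_*(n^{-3/2}).
\]
Substituting this relation into itself twice, we get
\[
z^\star=\hJ^{-1/2}Y^{(1)}+n^{-1/2}Q_1(Y)+n^{-1}Q_2(Y)+O_*(n^{-3/2}),
\]
where $Q_2$ is a polynomial whose coefficients are polynomial in $\mathbf m$ and smooth in $\hM$.

Expand $\varphi(z^\star)$ around $\hJ^{-1/2}Y^{(1)}$ through order $n^{-1}$. The remainder is $O_*(n^{-3/2})$ and has bounded moments, so its conditional expectation is $O_P(n^{-3/2})$. Each retained term is a polynomial in $Y$ times a derivative of $\varphi$ at $\hJ^{-1/2}Y^{(1)}$. By Fourier inversion, that derivative is the integral of $\exp(\mathrm iv\cdot\hJ^{-1/2}Y^{(1)})$ against a rapidly decreasing function of $v$.

By exchangeability, we may apply an independent uniform permutation to the weights. Condition on the sample, on $R$ and on the unpermuted weights, and use Lemma \ref{lem:perm} with $r=3$. Here $B=1+\max_i|W_i|+\max_i|b_i|$ satisfies $EB^C=O(n^\varepsilon)$ for every $\varepsilon>0$, so the total error is $o_P(n^{-1})$. The Gaussian factor in (\ref{eq:perm}) becomes $\exp(-s^2v^T\hat\Sigma v/2)$, and polynomials in $v$ become further derivatives of $\varphi$. This gives (\ref{eq:exp}).

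The coefficient of $n^{-1/2}$ has two sources. One is the term $q_1$ for $Q=1$, which yields only derivatives of order at least two. The other is the Gaussian term for $Q_1\cdot\nabla\varphi$. It yields $\nabla\varphi$ multiplied by the Gaussian mean of $Q_1$, together with higher derivatives.\qed

\head{Proof of Theorem \ref{thm:lower}.}
First let the scheme be exchangeable. For $\varphi\in C_c^\infty(\R^d)$ put
\[
D_n=E^\star\varphi(z^\star)-E\{\varphi(z)\mid X\}.
\]
As a function of $\theta$, $\varphi(z)$ has a support of volume $O(n^{-d/2})$ and a mixed derivative $\partial_1\cdots\partial_d$ of size $O(n^{d/2})$. One integration by parts in each coordinate gives
\begin{equation}\label{eq:ibp}
|D_n|\le C_1\Delta_n
\end{equation}
with probability tending to one, where $C_1$ depends only on $\varphi$, $\theta_0$ and the model.

Since $p_1$ is odd, (\ref{eq:lap}) gives
\begin{equation}\label{eq:post}
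E\{\varphi(z)\mid X\}=E\varphi(Z)+n^{-1/2}E^\star\{\varphi(Z)p_1(Z)\}+n^{-1}\pi_2(\hM)+o_P(n^{-1}),
\end{equation}
with $\pi_2$ smooth. Each coefficient in (\ref{eq:exp}) and (\ref{eq:post}) is a function of $\hM$ whose first two derivatives are bounded near $M_0$, uniformly for large $n$. So each coefficient differs from a non-random number by $O_P(n^{-1/2})$. Below, $\kappa_n$ denotes a non-random sequence that may change from line to line.

It suffices to show that every subsequence has a further subsequence along which (\ref{eq:low1}) holds. We may therefore assume that $s$ converges in law to some $s_\infty$, and that $E\nabla R(\theta_0)$ and $E\nabla^2R(\theta_0)$ converge. If $s_\infty$ is not almost surely one, a comparison of second and fourth moments shows that $s_\infty Z$ is not standard normal. Then $D_n$ tends in probability to a non-zero constant for some $\varphi$, and the probability in (\ref{eq:low1}) tends to zero. So assume that $s\to1$ in probability.

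It is now enough to find a test function and a number $v_0>0$, depending only on $\theta_0$ and the model, such that
\begin{equation}\label{eq:goal}
a_n(D_n-\kappa_n)\to N(0,v)\ \text{in law, for some }v\ge v_0 .
\end{equation}
Indeed, convergence to a continuous distribution function is uniform. Whatever the values of $\kappa_n$, (\ref{eq:ibp}) and (\ref{eq:goal}) then give (\ref{eq:low1}) with $C(\theta_0)=2C_1/\sqrt{2\pi v_0}$.

\emph{The non-linear case.} The numbers $E\partial^\alpha\varphi(Z)$ are the Gaussian inner products of $\varphi$ with the Hermite polynomials. By linear independence, any finitely many of them can be prescribed. Given a symmetric matrix $A$, choose $\varphi$ with $E\nabla^2\varphi(Z)=2A$. The gradient of $\Sigma\mapsto E\varphi(s\Sigma^{1/2}Z)$ at $I_d$ is $\frac12E\{s^2\nabla^2\varphi(sZ)\}$, which tends to $A$. Hence
\[
D_n=\kappa_n+\operatorname{tr}A(\hat\Sigma-I_d)+o_P(n^{-1/2}).
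\]
Now $\hat\Sigma-I_d=\hJ^{-1/2}\hat G\hJ^{-1/2}$, where $G=\nabla^2\ell+\nabla\ell\,\nabla\ell^T=\nabla^2f/f$ and $\gamma_G\equiv0$. If $G^\perp\ne0$, then (\ref{eq:al}) gives (\ref{eq:goal}) with $a_n=\sqrt n$ for a suitable $A$.

The set of $\theta_0$ with $G^\perp\ne0$ is the set $U$ described in the theorem. It is open, because $E_{\theta_0}|G^\perp|^2$ is continuous in $\theta_0$. Suppose that it is empty. Then
\[
\partial_j\partial_kf(x,\theta)=\sum_l\Gamma_{jk}^l(\theta)\,\partial_lf(x,\theta),
\]
with smooth regression coefficients $\Gamma^l_{jk}$. By continuity this holds for all $\theta\in\Theta$ outside one null set of $x$. Along a smooth path in $\Theta$ starting at $\theta_0$, it is a linear differential equation for $\nabla f(x,\theta)$ whose coefficients do not depend on $x$. The span of the first derivatives is therefore constant. Integration along the path shows that this span contains $f(\cdot,\theta)-f(\cdot,\theta_0)$, so the model is linear. Thus $U$ is non-empty for a non-linear model.

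\emph{The linear case.} The derivations of (\ref{eq:al}), (\ref{eq:exp}), (\ref{eq:ibp}) and (\ref{eq:post}) are local once (\ref{eq:loc}) is known. They remain valid when $z$, $z^\star$, the prior density and the penalty are expressed in the parameter $\eta$ of (\ref{eq:lin}), whose true value is $0$. The distance $\Delta_n$ in (\ref{eq:ibp}) is still the original one. With $g_\eta=g/(1+\eta\cdot g)$ we have
\[
\nabla\ell=g_\eta,\qquad\nabla^2\ell=-g_\eta g_\eta^T,\qquad\nabla^3\ell=2g_\eta^{\otimes3}.
\]
Thus $\hat\Sigma=I_d$ exactly, and the leading term of (\ref{eq:exp}) is non-random. Put
\[
\hat\tau=\frac1n\sum_i(\hg_i^T\hJ^{-1}\hg_i)\hg_i,\qquad\tau(\eta)=E_\eta\big\{(g_\eta^TI(\eta)^{-1}g_\eta)g_\eta\big\}=-\nabla\log\det I(\eta).
\]
In (\ref{eq:Q1}), the Gaussian means of $Y^{(2)}y_0$ and $\frac12\hat L_3[y_0,y_0]$ are $-s^2\hat\tau$ and $s^2\hat\tau$. So the Gaussian mean of $Q_1$ is $\hJ^{-1/2}\rho$. For the posterior, $E^\star\nabla p_1(Z)=\hJ^{-1/2}\{\nabla\log\nu(\hat\eta)+\hat\tau\}$.

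Given $\lambda\in\R^d$, choose an odd $\varphi$ with $E\nabla\varphi(Z)=\lambda$ and $E\partial^\alpha\varphi(Z)=0$ for $2\le|\alpha|\le N$. The leading terms of (\ref{eq:exp}) and (\ref{eq:post}) then vanish. Expanding $p_1$ in Hermite polynomials gives $E^\star\{\varphi(Z)p_1(Z)\}=\lambda\cdot E^\star\nabla p_1(Z)$.

In the coefficient of $n^{-1/2}$ in (\ref{eq:exp}), replace $(\partial^\alpha\varphi)(sZ)$ by $(\partial^\alpha\varphi)(Z)$. Since $s\to1$ and $\mathbf m$ has bounded moments, the change is a function of $\hM$ that tends to zero, together with its gradient, uniformly near $M_0$. It is therefore a non-random $o(1)$ plus $o_P(n^{-1/2})$. We obtain
\begin{equation}\label{eq:third}
\sqrt n\,D_n=\kappa_n-\lambda\cdot\hJ^{-1/2}\big\{\hat\tau+\nabla\log\nu(\hat\eta)-E^\star\rho\big\}+o_P(n^{-1/2}),\qquad\kappa_n\to0 .
\end{equation}

Let $\beta$ be the limit of $\beta_n=\tau(0)+\nabla\log\nu(0)-E\nabla R(0)$. If $\beta\ne0$, then $\sqrt nD_n$ tends to a non-zero constant for a suitable $\lambda$, and the probability in (\ref{eq:low1}) tends to zero. So let $\beta=0$. The expression in braces equals
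\[
\beta_n+\{\hat\tau-\tau(\hat\eta)\}+\Xi\hat\eta+o_P(n^{-1/2})
\]
for a constant matrix $\Xi$, and $(\hJ^{-1/2}-I^{-1/2})\beta_n=o_P(n^{-1/2})$. Hence
\[
n(D_n-\kappa_n)=-\lambda\cdot I^{-1/2}\sqrt n\,\big\{\hat\tau-\tau(\hat\eta)+\Xi\hat\eta\big\}+o_P(1).
\]
Put $T_k=E_{\theta_0}(g_k\,gg^T)$, where $g_k$ is the $k$th coordinate of $g$. By (\ref{eq:al}) and the delta method,
\[
\hat\tau-\tau(\hat\eta)=\frac1n\sum_i\psi^\perp(X_i)+o_P(n^{-1/2}),\qquad\psi_k=(g^TI^{-1}g)g_k-g^TI^{-1}T_kI^{-1}g .
\]
This term is asymptotically uncorrelated with $\hat\eta$. So, whatever $\Xi$ is, (\ref{eq:goal}) holds with $a_n=n$ and $v_0=\mathrm{Var}(\lambda\cdot I^{-1/2}\psi^\perp)$. If $\psi^\perp\ne0$, we can choose $\lambda$ with $v_0>0$.

It remains to find the points where $\psi^\perp\neq0$. Take $P=P_{\theta_0}$, let $V$ be the span of $1,g_1,\cdots,g_d$, and put $f_\eta=1+\eta\cdot g$. For the inner product $\langle\cdot,\cdot\rangle_{f_\eta}$, the function $f_\eta$ has norm one and is orthogonal to the $g_k$, whose Gram matrix is $I(\eta)$. Since $\partial_kI(0)=-T_k$, it follows that
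\[
\Lambda_{f_\eta}=f_\eta+\frac{g^TI(\eta)^{-1}g}{f_\eta},\qquad\frac{\partial\Lambda_{f_\eta}}{\partial\eta_k}\Big|_{\eta=0}=g_k-\psi_k .
\]
Thus $\psi^\perp=0$ exactly when the derivative at $0$ of the map
\begin{equation}\label{eq:map}
\eta\ \longmapsto\ \Lambda_{f_\eta}\bmod V
\end{equation}
vanishes. A change of the base measure $P$ to another member of the model multiplies $V$, $f$ and $\Lambda_f$ by one and the same function. So the same criterion applies at every true value $\theta$, with the derivative of (\ref{eq:map}) taken at $\eta(\theta)$.

The map (\ref{eq:map}) is real analytic on the convex set $\{\eta:f_\eta\in V_+\}$, which contains $\eta(\Theta)$. Suppose that it is constant. As $\Lambda_{cf}=\Lambda_f$ for $c>0$, the space $V$ is then balanced, and the model is a Haar model by Lemma \ref{lem:haar}. This has been excluded. The derivative of (\ref{eq:map}) is therefore non-zero on an open set of full measure, whose inverse image in $\Theta$ is the required $U$. This proves (\ref{eq:low1}).

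\emph{General schemes.} Apply an independent uniform permutation to the weights. The new scheme is exchangeable. The law of its output is the average of the old laws over all orderings of the sample, while the posterior does not depend on the ordering. By convexity of the distance, $E_\theta\Delta_n$ does not increase. Taking $\varepsilon=1/\{2C(\theta)\}$ in (\ref{eq:low1}) now gives (\ref{eq:low2}).\qed

\head{Proof of Theorem \ref{thm:class}.}
Both equivalences follow from Theorems \ref{thm:upper} and \ref{thm:lower}. For the assertion about the prior, suppose that the model is linear, $R=0$ and $E_{\theta_0}\Delta_n=o(n^{-1/2})$. As above, we may take the scheme to be exchangeable, and then necessarily $s\to1$ in probability. Formula (\ref{eq:third}) holds in every linear model, and with (\ref{eq:ibp}) it forces $\beta=0$. In the parameter $\eta$, this says that $\nabla\log\nu=\nabla\log\det I$ at the true value. Since $\theta_0$ is arbitrary and $\Theta$ is connected, $\nu=\nu_0$.\qed

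\end{document}
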